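# The Price of Decentralized Privacy for Nonexpansive Fixed Points in the Maximum Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Private decentralized learning can be cast as finding a fixed point of an average of nonexpansive operators, one per record. We show that in the maximum norm this task is polynomially harder than privately averaging a vector. Let $M\ge2$ agents hold $N$ records each. Each record is a nonexpansive map of $(\mathbb R^d,\|\cdot\|_\infty)$ that moves points by at most $1$, and the average has a fixed point of norm at most $D$. If the whole transcript must be $(\varepsilon,\delta)$-differentially private, the minimax residual over worst-case datasets is, up to logarithmic factors,
$$\min\Big\{1,\ \frac{\sqrt{dD}}{\varepsilon N\sqrt M}\Big\}.$$
This holds for large $d$, $1\le D\le\sqrt d$, $MN\ge\sqrt d$, $\varepsilon\le1$ and $0<\delta\le(\varepsilon/d)^3$. The lower bound allows arbitrary interaction and local computation. With a trusted server, or in the Euclidean norm, the dependence on $D$ is only polylogarithmic. For $D>\sqrt d$ the lower bound keeps the numerator $d^{3/4}$, and we do not determine the exact rate.

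## 1 Introduction

Gradient descent, proximal methods, ADMM and value iteration all search for fixed points of nonexpansive operators. Anonymous (n.d.) builds a general private decentralized framework on this observation. Each record defines a nonexpansive operator with bounded residual, and the agents exchange noisy Krasnosel'skiĭ–Mann iterates. The sensitivity bound in that work grows with the number of iterations, and the work suggests that decentralization comes at a cost in privacy. An upper bound for one algorithm cannot tell whether either loss belongs to the problem itself.

The natural benchmark is a single private average, which has error about $\sqrt d/(\varepsilon N\sqrt M)$. In Euclidean convex learning without a trusted server, the optimal privacy term has this order (Lowy & Razaviyayn, 2023). Cyffers et al. (2023) analyze private Euclidean fixed-point iterations, with utility guarantees for contractions. Bassily et al. (2024) treat non-Euclidean monotone variational inequalities with a trusted server. Stochastic and inexact iterations in general norms have been studied without privacy (Bravo & Contreras, 2024; Lee, 2026), motivated by the operators of dynamic programming, which are nonexpansive in the maximum norm. The classical separations between central and distributed privacy concern other tasks, such as parity learning and inner products (Kasiviswanathan et al., 2011; McGregor et al., 2010). To our knowledge, no lower bound beyond mean estimation was known for averages of nonexpansive operators.

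Our contributions are as follows. The parameter restrictions are those in the abstract.

1. We prove that every private decentralized protocol loses a factor $\sqrt{\min\{D,\sqrt d\}}$ over mean estimation in the maximum norm, up to logarithms. This covers two agents with many records, as well as many agents with one record each.
2. We give a private anchored iteration that matches the bound, up to logarithms, for $1\le D\le\sqrt d$.
3. We show that the polynomial loss in $D$ disappears with a trusted server, and also in the Euclidean norm.
4. Without privacy, we show that two agents need $\tilde\Theta(dD)$ bits of communication to reach a small constant residual, for $1\le D\le\sqrt d$.

Section 2 defines the problem. Section 3 presents the lower bound, and Section 4 the algorithm. Section 5 compares the models, and Section 6 concludes. All proofs are in the appendix.

## 2 Problem Statement

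**Problem setting:** Agent $m\in[M]$ holds $\Xi_m=(\xi_{1(m)},\dots,\xi_{N(m)})$. Each record $\xi$ specifies a map $T(\cdot\,;\xi):\mathbb R^d\to\mathbb R^d$. Put
$$T_m(x)=\frac1N\sum_{i=1}^NT(x;\xi_{i(m)}),\qquad T=\frac1M\sum_{m=1}^MT_m,\qquad F_m=I-T_m,\qquad F=I-T.$$
The goal is a point $\hat x$ with small residual $\|F(\hat x)\|$. The norm $\|\cdot\|$ is the maximum norm unless stated otherwise.

**Assumption 1** *For every record $\xi$ and all $x,y$, we have $\|T(x;\xi)-T(y;\xi)\|\le\|x-y\|$ and $\|T(x;\xi)-x\|\le1$.*

**Assumption 2** *The map $T$ has a fixed point $x^\star$ with $\|x^\star\|\le D$, where $D\ge1$ is known.*

Assumption 1 consists of the two operator conditions in Anonymous (n.d.), with the residual bound scaled to $1$. The analysis there is Euclidean.

**Privacy concern:** No party is trusted, and every message may be observed.

**Definition 1 (Private Decentralized Protocol)** *A protocol has an arbitrary finite number of rounds. In each round one agent broadcasts a message that depends on its data, its private coins, the public coins and the earlier messages. The transcript $\Pi$ consists of the public coins and all messages, and the output $\hat x$ is a function of $\Pi$. The protocol is $(\varepsilon,\delta)$-private if*
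$$\mathbb P_\Xi(\Pi\in E)\le e^\varepsilon\,\mathbb P_{\Xi'}(\Pi\in E)+\delta$$
*for all events $E$ and all datasets $\Xi,\Xi'$ that satisfy Assumption 1 and differ in one record.*

Broadcast can be implemented on any connected graph by forwarding, so our error bounds hold for every connected topology. The definition excludes secure aggregation and secrets shared in advance.

**Definition 2 (Minimax Residual)** *Let $\mathcal E=\inf\sup\mathbb E\|F(\hat x)\|$. The infimum is over $(\varepsilon,\delta)$-private protocols, and the supremum is over datasets satisfying Assumptions 1 and 2.*

Throughout, $M\ge2$ and $0<\varepsilon\le1$. A tilde hides powers of $\log(dDMN/\delta)$.

## 3 Lower Bound for Private Decentralized Protocols

**Theorem 1 (Lower Bound)** *There are absolute constants $c,d_0>0$ such that, if $d\ge d_0$, $MN\ge\sqrt d$ and $0\le\delta\le(\varepsilon/d)^3$, then*
$$\mathcal E\ \ge\ c\,\min\Big\{1,\ \frac{\sqrt{d\,\min\{D,\sqrt d\}}}{\varepsilon N\sqrt M\,\log^{3/2}d}\Big\}.$$
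*This remains true when every record is an order-preserving map built from coordinates and constants by minima, maxima and the addition of constants.*

The hard datasets are heterogeneous: there are two groups of agents with different distributions. The formulas that define their operators may be exponentially long.

The proof forces the agents to solve $H$ independent search problems, each of which costs about $d$ units of information, inside only $d$ coordinates. Coordinates must therefore be reused. The obstacle is that a nonexpansive map cannot amplify a stored answer, so the evidence for every answer has to survive at the fixed point.

Each search problem has $2k$ *windows* of $k$ blocks, where $k\approx\sqrt d$. Every window except two contains a *witness*, which is a block where the two groups agree. A feedback loop raises a flag for each window that has no witness. The two raised flags form the address of a table entry, and this entry lists all the witnesses. Later problems can then avoid the $O(k)$ blocks that hold the evidence and reuse all the others. Thus $O(k^2)$ blocks support up to $k$ problems, each of cost $k^2$.

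The table is a cheat sheet in the sense of Aaronson et al. (2016) and Anshu et al. (2016). The windows are a version of the tribes problem (Jayram et al., 2003). The numerical feedback is inspired by the reduction from parity games to mean-payoff games (Jurdziński, 1998). The new step is to use the table to recycle coordinates while every individual record stays nonexpansive.

## 4 A Matching Private Decentralized Algorithm

For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit erased. Let $\mathrm{path}(t)=\{t,t^-,t^{--},\dots,0\}$. Set $K_0=\lceil DMN\rceil$, $\Lambda=1+\lceil\log_2K_0\rceil$, and
$$\sigma=\frac{48\sqrt{dD\Lambda\ln(1/\delta)}}{\varepsilon N},\qquad a=\sigma\sqrt{\frac{2\Lambda\ln(2dK_0^2)}{M}},\qquad K=\lceil D/a\rceil .$$

**Algorithm 1: Private clipped anchored iteration**

Initialize $x^0=0$. For $t=0,\dots,K-1$:

1. Agent $m$ broadcasts $v_m^t=F_m(x^t)-F_m(x^{t^-})+\mathcal N(0,\sigma^2I)$. The second term is omitted when $t=0$.
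2. All agents compute $\tilde T^t=x^t-\frac1M\sum_m\sum_{s\in\mathrm{path}(t)}v_m^s$.
3. They obtain $\hat T^t$ by clipping $\tilde T^t$ coordinatewise to the box
$$\{y:\ \|y\|\le3D,\ \ \|y-\hat T^{t-1}\|\le\|x^t-x^{t-1}\|\}.$$
The second constraint is omitted when $t=0$.
4. They set $x^{t+1}=\frac{t+1}{t+3}\hat T^t$.

Output $x^K$.

**Theorem 2 (Upper Bound)** *For $0<\delta\le1/2$, Algorithm 1 is $(\varepsilon,\delta)$-private. Under Assumptions 1 and 2,*
$$\mathbb E\|F(x^K)\|=O\Big(\frac{\sqrt{dD\log(1/\delta)}\,\log^{3/2}(dDMN)}{\varepsilon N\sqrt M}\Big).$$
*Consequently, under the conditions of Theorem 1, with $\delta>0$ and $1\le D\le\sqrt d$,*
$$\mathcal E=\tilde\Theta\Big(\min\Big\{1,\frac{\sqrt{dD}}{\varepsilon N\sqrt M}\Big\}\Big).$$

Step 4 is Halpern's iteration with the weights of Sabach & Shtern (2017). Lee et al. (2025) combine anchoring with estimates of successive differences in the maximum norm. Steps 1 and 2 use tree aggregation (Dwork et al., 2010). Step 3 keeps the errors from accumulating in the residual.

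## 5 The Roles of Trust, Geometry and Communication

**Theorem 3 (Two Benchmarks)** *Let $0<\delta\le1/2$.*

*(a) Under Assumptions 1 and 2, a trusted server can release an $(\varepsilon,\delta)$-private point with expected residual $\tilde O(\sqrt d/(\varepsilon NM))$.*

*(b) If Assumptions 1 and 2 hold in the Euclidean norm, a private decentralized protocol attains expected Euclidean residual $\tilde O(\sqrt d/(\varepsilon N\sqrt M))$.*

Both parts adapt recursive regularization (Allen-Zhu, 2018; Arora et al., 2023). We include them to identify the source of the loss in Theorem 1.

Table 1: Errors up to logarithms, capped at $1$. The last row is tight under the conditions in Theorem 2.

| Task | Norm | Model | Error |
|---|---|---|---|
| One mean | maximum or Euclidean | decentralized | $\sqrt d/(\varepsilon N\sqrt M)$ |
| Fixed point | maximum | trusted server | $\sqrt d/(\varepsilon NM)$ |
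| Fixed point | Euclidean | decentralized | $\sqrt d/(\varepsilon N\sqrt M)$ |
| Fixed point | maximum | decentralized | $\sqrt{dD}/(\varepsilon N\sqrt M)$ |

For example, take $M=2$, $D=\sqrt d$, $N=\lceil d^{2/3}\rceil$, $\varepsilon=1$ and $\delta=d^{-3}$. The first three errors tend to zero as $d\to\infty$. The fourth stays above a positive constant.

The same construction gives a lower bound in the absence of privacy.

**Theorem 4 (Communication)** *Let $d$ be sufficiently large. Two agents each hold one operator satisfying Assumption 1, and the average satisfies Assumption 2. To output a point of residual below $1/216$ with probability $3/4$, they need $\Omega(d\min\{D,\sqrt d\}/\log^3d)$ bits of communication in the worst case. Moreover, $O(dD)$ bits suffice.*

## 6 Conclusion

In the maximum norm, no private decentralized framework for general nonexpansive operators can match the accuracy of private averaging. In the stated parameter range the loss is $\sqrt D$ up to logarithms, whatever the noise distribution or the amount of interaction. Two questions remain open: the rate for $D>\sqrt d$, and the rate when all agents sample from one distribution.

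## References

S. Aaronson, S. Ben-David, and R. Kothari. Separations in query complexity using cheat sheets. *STOC*, 2016.

Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

Anonymous. A general differentially private learning framework for decentralized data. Manuscript, n.d.

A. Anshu, A. Belovs, S. Ben-David, M. Göös, R. Jain, R. Kothari, T. Lee, and M. Santha. Separations in communication complexity using cheat sheets and information complexity. *FOCS*, 2016.

R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. *IEEE JSAIT*, 2020.

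R. Bassily, C. Guzmán, and M. Menart. Private algorithms for stochastic saddle points and variational inequalities: Beyond Euclidean geometry. arXiv:2411.05198, 2024.

M. Braverman and O. Weinstein. An interactive information odometer and applications. *STOC*, 2015.

M. Bravo and J. P. Contreras. Stochastic Halpern iteration in normed spaces and applications to reinforcement learning. arXiv:2403.12338, 2024.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

T. T. Cai, Y. Wang, and L. Zhang. The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. *Annals of Statistics*, 2021.

E. Cyffers, A. Bellet, and D. Basu. From noisy fixed-point iterations to private ADMM for centralized and federated learning. *ICML*, 2023.

C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

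M. Göös and T. Watson. Communication complexity of set-disjointness for all probabilities. *Theory of Computing*, 2016.

L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 1975.

T. S. Jayram, R. Kumar, and D. Sivakumar. Two applications of information complexity. *STOC*, 2003.

M. Jurdziński. Deciding the winner in parity games is in UP ∩ co-UP. *Information Processing Letters*, 1998.

S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.

J. Lee. Optimal oracle complexity of dual Halpern iteration in normed spaces. arXiv:2610.26484, 2026.

J. Lee, M. Bravo, and R. Cominetti. Near-optimal sample complexity for MDPs via anchoring. *ICML*, 2025.

A. Lowy and M. Razaviyayn. Private federated learning without a trusted server: Optimal algorithms for convex losses. *ICLR*, 2023.

A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

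S. Sabach and S. Shtern. A first order method for solving convex bilevel optimization problems. *SIAM Journal on Optimization*, 2017.

## A Appendix

We first collect the tools and then prove the theorems in order.

### A.1 Preliminaries

Write $|\cdot|$ for the Euclidean norm and $\|X\|_{\rm rms}=(\mathbb EX^2)^{1/2}$. The Hellinger distance is $h(P,Q)=\|\sqrt P-\sqrt Q\|_{L^2}\le\sqrt2$. We use the following standard facts.

- **(P1)** $\mathrm{TV}\le h$ and $h^2\le\mathrm{KL}$.
- **(P2)** If $Z=(Z_e)$ has independent components, then $\sum_eI(\Pi;Z_e)\le I(\Pi;Z)\le\mathbb E\,\mathrm{KL}(P_{\Pi|Z}\|Q)$ for every law $Q$.
- **(P3)** The likelihood of a transcript is a product with one factor per party. Hence independent inputs remain independent given the transcript.
- **(P4)** (Gross, 1975) If $g$ is standard Gaussian and $f>0$ is smooth, then $\mathbb E[f(g)\ln(f(g)/\mathbb Ef(g))]\le\frac12\mathbb E[|\nabla f(g)|^2/f(g)]$.
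- **(P5)** (Bun & Steinke, 2016) Consider adaptive releases with Euclidean sensitivities at most $\Delta_t$ and noise $\mathcal N(0,\sigma^2I)$. For $\varepsilon\le1$ and $\delta\le1/2$, they are jointly $(\varepsilon,\delta)$-private if $\sigma^2\ge8\varepsilon^{-2}\ln(1/\delta)\sum_t\Delta_t^2$.

Call a family of probability laws $(P_{uv})$ *rectangular* if the densities have the form $a_u(\pi)b_v(\pi)$ with respect to one measure. This property is preserved when the two parties independently randomize parts of their inputs.

**Lemma 1 (Change of Coupling)** *Let $(P_{uv})$ be rectangular. Let $\nu,\nu'$ be two laws of $(U,V)$ with the same marginals. For every law $Q$,*
$$\mathbb E_{\nu'}h^2(P_{UV},Q)\le16\,\mathbb E_\nu h^2(P_{UV},Q).$$

*Proof.* The following inequality is due to Bar-Yossef et al. (2004):
$$h^2(P_{uv},P_{u'v})+h^2(P_{uv'},P_{u'v'})=4-2\int\sqrt{a_ua_{u'}}\,(b_v+b_{v'})\le2h^2(P_{uv},P_{u'v'}).$$
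It uses only $b_v+b_{v'}\ge2\sqrt{b_vb_{v'}}$.

Draw $(U,V')\sim\nu'$. Then draw $V$ and $U'$ so that $(U,V)$ and $(U',V')$ each have law $\nu$. By the inequality above and the triangle inequality,
$$h(P_{UV'},Q)\le\sqrt2\,h(P_{UV},Q)+(1+\sqrt2)\,h(P_{U'V'},Q).$$
Take root mean squares and use $1+2\sqrt2<4$. ∎

The next lemma turns an average information bound into a bound on every input. It serves a purpose similar to the information odometer of Braverman & Weinstein (2015).

**Lemma 2 (Information Budget)** *Suppose a two-party protocol has $I(\Pi;U,V)\le\iota$ under $\nu$, where $\iota>0$. There are a law $Q$ and a second protocol whose transcript laws are rectangular and satisfy $\mathrm{KL}(P_{uv}\|Q)\le12\iota$ for all inputs $(u,v)$. Under $\nu$, the two protocols can be coupled to agree with probability at least $5/6$.*

*Proof.* Integrate out the private coins. By (P3), message $t$ is then drawn from a kernel $p_t$ that depends only on the speaker's input and the history. Let $Q$ be the law of $\Pi$ under $\nu$, with conditional kernels $q_t$. The speaker knows $\lambda_t=\mathrm{KL}(p_t\|q_t)$ before speaking. The chain rule gives $\mathbb E\sum_t\lambda_t\le\iota$.

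In the new protocol, a party follows $p_t$ as long as the sum of its own $\lambda$'s, including the current one, is at most $6\iota$. Afterwards it follows $q_t$, without announcing the switch. The chain rule bounds the divergence by $12\iota$ on every input. The density with respect to $Q$ is a product over the two speakers. By Markov's inequality, a switch occurs with probability at most $1/6$ under $\nu$. ∎

### A.2 Proof of Main Results

#### A.2.1 A hard search problem

Let $k=2^\ell$, $b=65\ell$ and $\mathcal R=\{1,2\}\times[k]$. Each of two parties holds a vector in $\mathbb R^b$ for every *block*. There are two kinds of blocks:

- *Window* $r\in\mathcal R$ consists of the blocks $(r,p)$, with $p\in[k]$.
- *Cell* $l\in[k]^2$ consists of the blocks $(l,r,i,\beta)$, with $r\in\mathcal R$, $i\in[\ell]$ and $\beta\in\{0,1\}$.

An *outcome* is a pair $o=(L,w)\in[k]^2\times[k]^{\mathcal R}$. It *selects* the windows $(1,L_1)$ and $(2,L_2)$. Write $\mathrm{bit}_i(p)$ for the $i$-th binary digit of $p-1$. The following blocks are *tied*:
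$$(r,w_r)\ \text{ for unselected } r,\qquad (L,r,i,\beta)\ \text{ for all } r,i \text{ and } \beta\ne\mathrm{bit}_i(w_r).$$
All other blocks are *free*.

The input law $\nu$ is defined as follows. Choose $o$ uniformly. Give the parties the same standard Gaussian vector on each tied block, and independent standard Gaussian vectors on each free block. Blocks are independent given $o$.

**Lemma 3** *Suppose a protocol has rectangular transcript laws with $\mathrm{KL}(P_{uv}\|Q)\le\kappa$ for all inputs. Under $\nu$, any function of the transcript equals $L$ with probability at most*
$$k^{-2}+68\sqrt\kappa/k+12/\sqrt k.$$

*Proof.* A *mark* is a uniform position in $[k]$ together with an independent standard Gaussian value in $\mathbb R^b$. A party *uses* a mark in a window by placing that value at that position.

Consider a null experiment. Both parties use the same independent marks $\omega=(\omega_r)_{r\in\mathcal R}$ in all windows. All their remaining vectors are independent standard Gaussians. Let $P_\omega$ be the transcript law given $\omega$. For a block or cell $e$, let $Z_e$ be the two parties' contents there, and let $P_{\omega,Z_e}$ be the law given these contents as well. By (P1) and (P2),
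$$\sum_{\text{blocks }e}\mathbb Eh^2(P_{\omega,Z_e},P_\omega)\le\kappa,\qquad\sum_{\text{cells }l}\mathbb Eh^2(P_{\omega,Z_l},P_\omega)\le\kappa.\tag{A1}$$

*Step 1: resampling one mark.* We plant a second witness, a symmetrization in the spirit of Göös & Watson (2016). Fix $s\in\{1,2\}$ and take $r$ uniform in $\{s\}\times[k]$. Let $\omega'$ be $\omega$ with $\omega_r$ resampled. Let $p$ and $p'$ be the old and new positions.

If $p\ne p'$, let $P^+$ be the transcript law when both parties use both marks in window $r$. Given $\omega$, apply Lemma 1 to the block $(r,p')$, replacing the independent coupling by the diagonal one. The block $(r,p')$ is uniform among $k^2$ blocks, so (A1) gives
$$\mathbb E\big[h^2(P^+,P_\omega)\,\mathbf 1_{p\ne p'}\big]\le16\kappa/k^2.$$
By symmetry the same bound holds with $P_{\omega'}$ in place of $P_\omega$. Since $\mathbb P(p=p')=1/k$,
$$\|h(P_\omega,P_{\omega'})\|_{\rm rms}\le8\sqrt\kappa/k+\sqrt{2/k}.$$

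*Step 2: two marks and one cell.* Let $L$ be uniform in $[k]^2$. Obtain $\tilde\omega$ from $\omega$ by resampling the marks of the two windows selected by $L$. Two applications of Step 1 and the second bound in (A1) give
$$\|h(P_{\omega,Z_L},P_{\tilde\omega})\|_{\rm rms}\le17\sqrt\kappa/k+2\sqrt{2/k}.\tag{A2}$$

*Step 3: changing the coupling.* Condition on $(L,\tilde\omega)$. Regard a party's input as its marks for the two selected windows, together with its contents of cell $L$. The party uses $\tilde\omega$ in the other windows and generates everything else privately. This defines a rectangular family. In (A2), the parties' marks are equal and their cell contents are independent.

Now make the parties' marks independent, and tie their cell contents according to $w$. Here $w_r$ is the position of $\tilde\omega_r$ for unselected $r$, and is fresh and uniform for selected $r$. Neither marginal changes. A window filled using an independent mark is just a standard Gaussian vector, so this new experiment is exactly $\nu$.

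By Lemma 1, (A2) and (P1), the transcript law given $(L,\tilde\omega)$ is now within expected total variation $68\sqrt\kappa/k+12/\sqrt k$ of $P_{\tilde\omega}$. Finally, $\tilde\omega$ is independent of $L$. A transcript drawn from $P_{\tilde\omega}$ therefore identifies $L$ with probability at most $k^{-2}$. ∎

#### A.2.2 Encoding many searches in one fixed point

Fix $1\le H\le k$ and $0<\alpha\le1$, and put $\vartheta=\frac12+\frac\alpha{12}$. A record is a vector $\xi\in\{0,1\}^n$. It has one bit $(j,e,q)$ for each stage $j\in[H]$, block $e$ and index $q\in[b]$. Thus
$$n=Hb(2k^2+4k^3\ell)\le390k^4\ell^2.$$

**Coordinates.** The state $x$ has three kinds of coordinates:

- *flags* $R_{j,r}$, for $j\in[H]$ and $r\in\mathcal R$;
- *notes* $A_{j,r,i,\beta,q}$, for $j\in[H]$, $r\in\mathcal R$, $i\in[\ell]$, $\beta\in\{0,1\}$ and $q\in[b]$;
- *workspace* coordinates $Y_{s,q}$, for *slots* $s\in[6k^2]$ and $q\in[b]$.

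There are at most $780k^2\ell^2$ coordinates in total.

**Histories.** The signal for an outcome $o=(L,w)$ at stage $j$ is
$$\mathrm{sig}_j(o)=\min\Big\{R_{j,(1,L_1)},\ R_{j,(2,L_2)},\ \min_{r,i}\max_qA_{j,r,i,\mathrm{bit}_i(w_r),q}\Big\}.$$
A *history* for stage $j$ is any list $\eta=(o_1,\dots,o_{j-1})$ of outcomes. Its level is
$$\mathrm{lev}(\eta)=\min\Big\{9H,\ \min_{j'<j}\big(\mathrm{sig}_{j'}(o_{j'})-4\big)\Big\}.$$

For each history $\eta$, fix an injection $\mathrm{slot}_\eta:\mathcal R\times[k]\to[6k^2]$ that avoids the slots *retired* by $\eta$. Retirement is defined recursively. The empty history retires nothing. The history $(\eta,o)$ retires what $\eta$ retires, together with every $\mathrm{slot}_\eta(r,p)$ such that $o$ selects $r$ or $p=w_r$. Each stage retires at most $4k$ slots, so the injections exist.

**Rules.** Each coordinate has a list of rules. A rule has a *value*, which is a function of $x$, and it may be guarded by a bit.

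- $Y_{s,q}$ has a rule for each stage $j$, history $\eta$ for that stage, and pair $(r,p)$ with $\mathrm{slot}_\eta(r,p)=s$. The value is $\min\{\mathrm{lev}(\eta),R_{j,r}\}$, and the guard is $(j,(r,p),q)$.
- $R_{j,r}$ has an unguarded rule for each history $\eta$ for stage $j$. The value is $\min\{\mathrm{lev}(\eta),\ 3+\min_p\max_qY_{\mathrm{slot}_\eta(r,p),q}\}$.
- $A_{j,r,i,\beta,q}$ has a rule for each $l\in[k]^2$. The value is $\min\{9H,R_{j,(1,l_1)},R_{j,(2,l_2)}\}$, and the guard is $(j,(l,r,i,\beta),q)$.

For a coordinate $c$, let $G_c(x;\xi)$ be the maximum of $0$ and the values of those rules that are unguarded or whose guard equals $1$ in $\xi$. Define
$$T(x;\xi)_c=\mathrm{median}\{x_c,\ G_c(x;\xi),\ x_c+1\}-\vartheta.\tag{A3}$$

This map is built from minima, maxima and the addition of constants. It is therefore order-preserving and nonexpansive. Its displacement lies in $[-\vartheta,1-\vartheta]$ in each coordinate, so Assumption 1 holds. Since $0\le G_c\le9H$, it maps the cube with sides $[-1,9H]$ into itself. By Brouwer's theorem, every average of such maps and identity maps has a fixed point in that cube.

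Given a list of records, let $\mu_e$ be the fraction in which bit $e$ equals $1$. Call $e$ *on* if $\mu_e\ge\vartheta+\alpha/24$, and *off* if $\mu_e\le\vartheta-\alpha/24$. The list *realizes* outcomes $(o_1^*,\dots,o_H^*)$ if, at every stage, all bits of each tied block are off and some bit of each free block is on.

**Lemma 4** *Suppose a list realizes $(o_1^*,\dots,o_H^*)$, and let $\bar T$ be the average of its maps (A3). If $\|\bar T(x)-x\|<\alpha/24$, then $R_{j,r}>3H$ if and only if $o_j^*$ selects $r$.*

*Proof.* Every coordinate $c$ satisfies two inequalities.

**(G1)** If a rule is unguarded or its guard is on, then $x_c$ exceeds its value minus $1$. Otherwise the median in (A3) is $x_c+1$ for every record that activates the rule, and it is at least $x_c$ for the others. This gives $\bar T(x)_c-x_c\ge\alpha/24$.

**(G2)** Fix an off bit $e$. Then $x_c$ is at most the maximum of $0$ and the values of the rules not guarded by $e$. Otherwise the median is $x_c$ for every record with $\xi_e=0$. This gives $\bar T(x)_c-x_c\le\mu_e-\vartheta\le-\alpha/24$. The same bound holds with no bit excluded, since otherwise the displacement is $-\vartheta$.

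Write $o_j^*=(L^j,w^j)$ and $\eta_j^*=(o_1^*,\dots,o_{j-1}^*)$.

*Selected flags are high.* Let $\gamma_j=\mathrm{lev}(\eta_j^*)$, so $\gamma_1=9H$. Suppose $r$ is selected at stage $j$. All blocks of this window are free. By (G1), each of its slots under $\eta_j^*$ has a coordinate above $\min\{\gamma_j,R_{j,r}\}-1$. Applying (G1) to the flag gives
$$R_{j,r}>\min\{\gamma_j-1,\ R_{j,r}+1\},$$
so $R_{j,r}>\gamma_j-1$.

Next, every block $(L^j,r,i,\mathrm{bit}_i(w_r^j))$ is free. Applying (G1) to the notes gives $\mathrm{sig}_j(o_j^*)\ge\gamma_j-2$. Hence $\gamma_{j+1}\ge\gamma_j-6$. Every selected flag therefore exceeds $9H-6(H-1)-1>3H$.

*Unselected flags are low.* Let $f_j$ be the maximum of $0$ and the unselected flags at stage $j$. Let $\bar f_j=\max_{j'\le j}f_{j'}$, with $\bar f_0=0$. We first show that
$$\mathrm{sig}_j(o)\le f_j\quad\text{for every } o=(L,w)\ne o_j^*.\tag{A4}$$
If $L\ne L^j$, the minimum defining the signal contains an unselected flag. Otherwise there are $r,i$ with $\beta:=\mathrm{bit}_i(w_r)\ne\mathrm{bit}_i(w_r^j)$. The block $(L^j,r,i,\beta)$ is then tied. By (G2), each $A_{j,r,i,\beta,q}$ is bounded by $0$ and the rules with $l\ne L^j$. These have values at most $f_j$, which proves (A4).

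Fix an unselected window $r$ at stage $j$. Put
$$s=\mathrm{slot}_{\eta_j^*}(r,w_r^j),\qquad \zeta=\max\{\bar f_{j-1},\ f_j-4\}.$$
Consider a rule of $Y_{s,q}$ that comes from a history $\eta$ for stage $j'$. If $\eta$ has a wrong outcome at some stage at most $j$, then (A4) bounds the value of the rule by $\zeta$. Otherwise there are three cases.

- If $j'>j$, then $\eta$ has retired $s$, so no such rule exists.
- If $j'=j$, the guard is $(j,(r,w_r^j),q)$, which is off.
- If $j'<j$, then $\eta=\eta_{j'}^*$. The rule belongs to an unselected window, since otherwise $s$ would have been retired before stage $j$. Its value is at most $f_{j'}\le\zeta$.

By (G2), $Y_{s,q}\le\zeta$ for all $q$. So the rule of $R_{j,r}$ with the true history has value at most $3+\zeta$. Its other rules have values at most $\zeta$, by (A4). Applying (G2) to all unselected flags at stage $j$ gives
$$f_j\le3+\max\{\bar f_{j-1},\ f_j-4\}.$$
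This forces $f_j\le\bar f_{j-1}+3$. Therefore $f_j\le3j\le3H$. ∎

#### A.2.3 Privacy limits Fisher information

Let $M'=\lfloor M/2\rfloor$ and $1\le N'\le N$. Form two groups of $M'$ agents, and fix $\theta=(\theta^A,\theta^B)\in\mathbb R^{2n}$. Each grouped agent has $N'$ *active* records, generated coordinatewise by
$$\xi=\mathbf 1\{\alpha\theta^A+g>0\}\ \text{ in the first group},\qquad \xi=\mathbf 1\{-\alpha\theta^B+g>0\}\ \text{ in the second}.\tag{A5}$$
Each record uses its own $g\sim\mathcal N(0,I_n)$. All remaining records are identity maps.

Let $p_\theta$ be the density of the transcript. It is a finite mixture with smooth positive weights. The next lemma is a score argument in the style of Barnes et al. (2020) and Cai et al. (2021).

**Lemma 5** *Suppose $n\le d^2$ and the protocol is $(\varepsilon,\delta)$-private with $\delta\le(\varepsilon/d)^3$. There is an absolute constant $C_1$ such that, for every $\theta$,*
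$$\mathbb E_\theta|\nabla_\theta\ln p_\theta(\Pi)|^2\le C_1\varepsilon^2M(\alpha N')^2.$$

*Proof.* Fix $\theta$ and one active record, with Gaussian vector $g$. Put $u=\mathbb E[g\mid\Pi]$ and $\tau^2=\mathbb E|u|^2$. Let $P$ be the joint law of $(g,\Pi)$, and let $P'$ be the product of its marginals. Privacy, applied to resampling this record, shows that the measure
$$\rho=(P-e^\varepsilon P')_++(e^{-\varepsilon}P'-P)_+$$
has mass at most $2\delta$. Also $\rho\le P+P'$, and the variation measure of $P-P'$ is at most $(e^\varepsilon-1)P'+\rho$.

The variable $\langle g,u\rangle$ has mean $\tau^2$ under $P$. Under $P'$ it has mean $0$ and second moment $\tau^2$. Hölder's inequality gives
$$\tau^2\le(e^\varepsilon-1)\tau+\Big(\int|u|^2d\rho\Big)^{1/2}\Big(\int|g|^6d\rho\Big)^{1/6}(2\delta)^{1/3}\le C\tau\big(\varepsilon+\sqrt n\,\delta^{1/3}\big).$$
Hence $\tau=O(\varepsilon)$.

Let $S_m$ be the sum of the Gaussian vectors of agent $m$, and let $u_m=\mathbb E[S_m\mid\Pi]$. Then $\mathbb E|u_m|^2=O(\varepsilon^2N'^2)$. By (P3), for $m\ne m'$,
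$$\mathbb E\langle u_m,u_{m'}\rangle=\mathbb E\langle S_m,S_{m'}\rangle=0.$$
The two halves of the score are $\pm\alpha\sum_mu_m$, summed over the respective groups. The bound follows. ∎

#### A.2.4 Proof of Theorem 1

Take the largest $k=2^\ell$ with $780k^2\ell^2\le d$, and put $H=\min\{k,\lfloor D\rfloor\}$. Then $k=\Theta(\sqrt d/\log d)$ and $n\le d^2$. Any surplus coordinates get no rules.

The construction has a fixed point of norm at most $9H$. Replacing every map $T(x;\xi)$ by $T(9x;\xi)/9$ preserves Assumption 1, ensures Assumption 2, and divides residuals by $9$. It therefore suffices to work with the unscaled maps.

For a small absolute constant $c_0$, set
$$t=\frac{c_0k\sqrt H}{\varepsilon\sqrt M},\qquad N'=\min\{N,\lceil t\rceil\},\qquad\alpha=\min\{1,t/N'\}.$$
Then $\alpha N'=\min\{N,t\}$. Draw $H$ independent instances $(o_j^*,\theta_j)$ of the search problem. Concatenate the inputs to form $\theta$, and generate the data by (A5).

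**The data realize the outcomes.** Let $\Phi$ be the standard normal distribution function. Given $\theta$, the frequency of bit $e$ among active records has mean
$$\tfrac12\big[\Phi(\alpha\theta_e^A)+1-\Phi(\alpha\theta_e^B)\big].$$
On a tied block this equals $1/2$. If $\theta_e^A\ge1$ and $\theta_e^B\le0$, it is at least $1/2+\alpha/6$. Each coordinate of a free block has this property independently with probability more than $1/13$. For large $k$ there are at most $k^5$ blocks. So every free block has such a coordinate, except with probability $k^5e^{-5\ell}=o(1)$.

By Hoeffding's inequality, all frequencies are within $\alpha/24$ of their means, except with probability $2n\exp(-M'N'\alpha^2/144)$. If $N\le t$, then $MN'\alpha^2=MN\ge\sqrt d$. Otherwise
$$MN'\alpha^2=\frac{Mt^2}{\lceil t\rceil}\ge\tfrac12\min\{c_0k,\ c_0^2k^2\}.$$
In both cases, the active records realize the outcomes with probability $1-o(1)$ as $d\to\infty$.

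At least a fraction $2N'/(3N)$ of all records are active. Put $\tau_0=\alpha N'/(36N)$. Suppose that some private protocol always has expected residual below $\tau_0/4$. By Markov's inequality and Lemma 4, its transcript then determines all the addresses $L^1,\dots,L^H$ with probability at least $2/3$, for large $d$.

**One stage receives little information.** Let
$$J_j=\mathbb E|\nabla_{\theta_j}\ln p_\theta(\Pi)|^2,$$
where the expectation also covers $\theta$. Lemma 5 gives $\sum_jJ_j\le C_1c_0^2Hk^2$. Choose $j$ with $J_j\le C_1c_0^2k^2$.

Given $o_j^*$, the vector $\theta_j$ is the image of a standard Gaussian vector under a linear map of norm at most $\sqrt2$. Apply (P4) to $p_\theta(\pi)$ as a function of that Gaussian vector, and integrate over $\pi$. This gives $I(\Pi;\theta_j\mid o_j^*,\theta_{-j})\le J_j$. The outcome has entropy $(2k+2)\ln k$, so
$$I(\Pi;\theta_j\mid\theta_{-j})\le\iota:=(2k+2)\ln k+C_1c_0^2k^2.$$

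Now consider two parties whose joint input is $\theta_j\sim\nu$. They draw $\theta_{-j}$ with public coins. Each privately generates the records of one group and simulates its agents. The first party also simulates the extra agent when $M$ is odd. This protocol has information at most $\iota$, and it finds $L^j$ with probability at least $2/3$. Lemmas 2 and 3 imply
$$\frac12\le k^{-2}+\frac{68\sqrt{12\iota}}k+\frac{12}{\sqrt k}.$$
This is false for small $c_0$ and large $d$.

After rescaling, we obtain
$$\mathcal E\ge\frac{\tau_0}{36}=\Omega\Big(\min\Big\{1,\frac{k\sqrt H}{\varepsilon N\sqrt M}\Big\}\Big).$$
Since $k^2H=\Omega(d\min\{D,\sqrt d\}/\log^3d)$, the theorem follows. ∎

#### A.2.5 Proof of Theorem 2

**Step lengths.** The box in Step 3 is nonempty, because it contains $\hat T^{t-1}$. Put $\Delta_t=\|x^t-x^{t-1}\|$. For every realization of the noise, $\Delta_1\le D$ and
$$\Delta_{t+1}\le\frac t{t+2}\Delta_t+\frac{6D}{(t+2)(t+3)}.$$
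By induction, $\Delta_t\le6D/(t+2)$.

**Privacy.** Write $t=i2^s$ with $i$ odd, so that $t^-=(i-1)2^s$. For $i\ge3$,
$$\|x^t-x^{t^-}\|\le\frac{6D}{i-1}\le\frac{9D}i.$$
Each record's residual map is $2$-Lipschitz and bounded by $1$. So for every odd $i$, message $t$ has Euclidean sensitivity at most $(4\sqrt d/N)\min\{1,9D/i\}$.

We have $\sum_{i\ge1}\min\{1,9D/i\}^2\le18D$. Summing over $s$ and including $t=0$, an agent's squared sensitivities total at most $288dD\Lambda/N^2$. Privacy follows from (P5).

**Accuracy.** Each coordinate of $\tilde T^t-T(x^t)$ is a centered Gaussian with variance at most $\Lambda\sigma^2/M$. Since $a\ge1/(MN)$, we have $K\le K_0$. A union bound shows that $\|\tilde T^t-T(x^t)\|\le a$ for all $t<K$, except with probability $1/K_0\le a$. On this event we claim that, for $t<K$,
$$\|x^t-x^\star\|\le D+ta\le2D,\qquad\|\hat T^t-T(x^t)\|\le a.\tag{A6}$$

The first bound at time $t$ follows from Step 4 and (A6) at time $t-1$. It implies $\|T(x^t)\|\le3D$. For the second bound, fix a coordinate $c$ and consider the intervals
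$$[-3D,3D],\qquad\hat T_c^{t-1}+[-\Delta_t,\Delta_t],\qquad T(x^t)_c+[-a,a].$$
The middle one is omitted when $t=0$. They meet pairwise: for the last two, use nonexpansiveness and (A6) at time $t-1$. Hence they have a common point. Since $\tilde T^t_c$ lies in the third interval, its projection onto the intersection of the first two also lies in the third. This proves (A6).

Consequently,
$$\|F(x^K)\|\le\|x^K-\hat T^{K-1}\|+a+\Delta_K\le\frac{12D}{K+2}+a\le13a.$$
The residual never exceeds $1$, so its expectation is at most $14a$. Combining this with Theorem 1 gives the last assertion. ∎

#### A.2.6 Proof of Theorem 3

In this proof $\|\cdot\|$ is the norm of the part under consideration. Let $S=\lceil\log_2(DMN)\rceil$, $\lambda_i=2^i/(DMN)$ and $\Lambda_i=\sum_{j\le i}\lambda_j$. Start with $c_0=0$. For $i=0,\dots,S$, let $z_i$ be the zero of
$$F^{(i)}(x)=F(x)+\sum_{j\le i}\lambda_j(x-c_j),$$
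and let $c_{i+1}$ be a private estimate of $z_i$. The zero exists and is unique by the contraction principle. Nonexpansiveness gives
$$\|F^{(i)}(x)-F^{(i)}(y)\|\ge\Lambda_i\|x-y\|.\tag{A7}$$

Put $z_{-1}=x^\star$ and $e_i=\lambda_i\|c_i-z_{i-1}\|$, so $e_0\le1/(MN)$. Since $\|F^{(i)}(z_{i-1})\|=e_i$, inequality (A7) gives $\|z_i-z_{i-1}\|\le e_i/\lambda_i$. Thus
$$\|F(z_S)\|\le\sum_{j\le S}\lambda_j\Big(\frac{e_j}{\lambda_j}+\sum_{i=j}^S\frac{e_i}{\lambda_i}\Big)\le3\sum_{i\le S}e_i.$$
As $\lambda_{S+1}\ge1$, the output $c_{S+1}$ has residual at most $3\sum_{i\le S+1}e_i$. It remains to bound $\mathbb Ee_{i+1}$.

(a) By (A7), the vector $\lambda_iz_i$ has maximum-norm sensitivity at most $2/(MN)$, given the earlier centers. The server releases it with Gaussian noise calibrated by (P5) to $S+1$ releases. Then $\mathbb Ee_{i+1}=\tilde O(\sqrt d/(\varepsilon MN))$.

(b) Write $F^{(i)}(x)=F(x)+\Lambda_i(x-\bar c)$. This map is $\Lambda_i$-strongly monotone. Put $K'=MN^2$, start at $y_1=\bar c$, and run $K'$ steps of
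$$y_{t+1}=y_t-\frac{\hat F_t+\Lambda_i(y_t-\bar c)}{\Lambda_it}.$$
Here $\hat F_t$ is the average of the agents' releases $F_m(y_t)+\mathcal N(0,\sigma_1^2I)$, with
$$\sigma_1^2=\frac{32(S+1)K'\ln(1/\delta)}{\varepsilon^2N^2}.$$
The whole procedure is private by (P5).

Let $G^2=1+d\sigma_1^2/M$, so $\mathbb E|\hat F_t|^2\le G^2$. The recursion gives $\Lambda_i(y_{t+1}-\bar c)=-t^{-1}\sum_{s\le t}\hat F_s$. The numerator of each step therefore has second moment at most $4G^2$. Strong monotonicity yields
$$\mathbb E|y_{t+1}-z_i|^2\le\Big(1-\frac2t\Big)\mathbb E|y_t-z_i|^2+\frac{4G^2}{\Lambda_i^2t^2}.$$
By induction, $\mathbb E|y_{t+1}-z_i|^2\le4G^2/(\Lambda_i^2t)$. With $c_{i+1}=y_{K'+1}$, we get
$$\mathbb Ee_{i+1}\le\frac{4G}{\sqrt{K'}}=\tilde O\Big(\frac{\sqrt d}{\varepsilon N\sqrt M}\Big).\qquad∎$$

#### A.2.7 Proof of Theorem 4

For the upper bound, put $a=1/3000$. Run Steps 3 and 4 of Algorithm 1 for $\lceil D/a\rceil$ rounds. To form $\tilde T^t$, each agent sends $F_m(x^t)$ rounded to accuracy $a$, which takes $O(d)$ bits. The accuracy argument in Section A.2.5 gives residual at most $13a<1/216$.

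For the lower bound, use the rescaled construction of Section A.2.4 with $M=2$, $\alpha=1$ and $N=N'=\lceil500\ln d\rceil$. Each agent's operator is the average of its records. The same two estimates show that the outcomes are realized with probability $1-o(1)$. By Lemma 4, a protocol as in the theorem finds all addresses with probability at least $2/3$. Suppose it uses at most $\mathcal C$ bits.

Let $W_j$ consist of $o_j^*$ and the Gaussian values on the tied blocks of stage $j$. By (P2), some $j$ satisfies
$$I(\Pi;\theta_j\mid W_1,\dots,W_H)=O(\mathcal C/H).$$
Stage $j$ has at most $4k\ell$ tied blocks. Given $o_j^*$ and $W_{-j}$, their values affect the transcript only through at most $8k\ell bN$ record bits. Hence
$$I(\Pi;\theta_j\mid W_{-j})\le(2k+2)\ln k+8k\ell bN+O(\mathcal C/H)=o(k^2)+O(\mathcal C/H).$$

Two parties holding $\theta_j\sim\nu$ can simulate the protocol by drawing $W_{-j}$ publicly and everything else privately. Lemmas 2 and 3 force the displayed information to be $\Omega(k^2)$. Therefore
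$$\mathcal C=\Omega(Hk^2)=\Omega\big(d\min\{D,\sqrt d\}/\log^3d\big).\qquad∎$$
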